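\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RA}{\mathsf{R}(\A)}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cyl}{\mathsf{Cyl}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Fr}{\mathsf{Fr}}
\newcommand{\act}{\mathsf{active}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Si}{\mathbin{\mathbf{S}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pa}{\mathbf{P}}
\newcommand{\MTL}{\textsf{MTL}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}

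\title{Generic runs of timed automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Unlikely behaviours of a timed automaton can be discarded by ignoring a meagre set of runs, or by randomising the automaton and ignoring a null set. With uniform delays, these two approaches disagree already for two clocks. We show that every non-blocking timed automaton carries explicit delay distributions under which they agree on all alternating timed parity automata and all formulas of Metric Temporal Logic (\MTL) with past. Specifications are interpreted pointwise, over time-divergent runs. We then show that ignoring a meagre set of runs makes model-checking decidable in cases where it is classically undecidable. For arbitrary non-blocking timed automata, the problem becomes \EXPSPACE-complete for full \MTL, with past operators and punctual constraints, and it becomes decidable for one-clock alternating parity automata. The proofs rest on one set of runs, called generic, which does not depend on the specification and on which every specification is settled by a finite prefix.
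\end{abstract}

\section{Introduction}

\subsection*{Real-time specifications and undecidability.}
Timed automata~\cite{AD94} can be checked against untimed properties, but the natural languages for real-time properties lead to undecidable problems. Over infinite runs, model-checking is undecidable for Metric Temporal Logic (\MTL), even without past operators~\cite{AH93,OW06}, and for nondeterministic B\"uchi automata with one clock~\cite{ADOQW08,LW08}. The usual remedy is to restrict the specifications. One forbids punctual constraints such as ``exactly one time unit later''~\cite{AFH96}, limits their use~\cite{BMOW07,HKMMP26}, or gives up ``infinitely often''~\cite{OW07,PW12}.

\subsection*{Discarding unlikely behaviours.}
Another idea is to tolerate a negligible set of counterexamples. Bertrand, Bouyer, Brihaye, Menet, Baier, Gr\"osser and Jurdzi\'nski~\cite{BBB14} give two meanings to ``negligible''. A property holds \emph{largely} if the runs that violate it form a meagre set in a natural topology. It holds \emph{almost surely} if these runs have probability $0$ once delays and edges are drawn at random, which turns the model into a \emph{stochastic timed automaton}.

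For finite systems and $\omega$-regular properties the two notions agree~\cite{Sta98,VV06}. For timed automata, \cite{BBB14} proves agreement and decidability under an almost-sure fairness condition, and establishes that condition for single-clock and for weak reactive automata. It also gives a two-clock automaton with uniform delays on which the two notions disagree. The specifications it treats are untimed or are deterministic timed automata, for which classical model-checking is decidable too.

Two questions remain. Can topology and probability be reconciled on \emph{all} timed automata? And does discarding unlikely runs allow one to verify properties that could not be verified otherwise?

\subsection*{Overview of the contributions.}
We answer both questions positively. Timed automata are assumed non-blocking, as in~\cite{BBB14}, and start with all clocks at $0$. They may have any number of clocks, punctual guards and converging behaviours. Specifications are read in the pointwise semantics and, as is usual for \MTL, only time-divergent runs count as counterexamples.
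\begin{enumerate}
\item Every timed automaton has an explicit family $\mu^*$ of delay distributions under which large and almost-sure satisfaction coincide. This holds simultaneously for all \MTL{} formulas with past and all alternating timed parity automata, with any number of clocks. It also holds for $(1-\varepsilon)\mu+\varepsilon\mu^*$, for any admissible family $\mu$ and any $0<\varepsilon\le1$ (Theorem~\ref{thm:coincide}).
\item Large model-checking of timed automata against full \MTL, with past operators and punctual constraints, is \EXPSPACE-complete (Theorem~\ref{thm:main}). This is the classical complexity of the fragment without punctuality~\cite{AFH96}.
\item Large model-checking of timed automata against one-clock alternating parity automata is decidable. Without a bound on the clocks of the specification, it is undecidable (Theorem~\ref{thm:main}).
\end{enumerate}
The last two results transfer to almost-sure model-checking for the distributions of the first. They also transfer, with no change of distributions, to a class of stochastic timed automata that contains the weak reactive ones. We do not decide almost-sure satisfaction on general timed automata for arbitrary prescribed distributions, such as the uniform ones.

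\subsection*{Fairness is not enough.}
For untimed properties, agreement is easy to enforce: it suffices to give a fixed probability to each non-negligible edge of the region graph. Timed properties are harder. Consider the automaton $\A_{\mathsf{ex}}$ with clocks $x,y,z$, an initial edge $\ell_0\xrightarrow{x<1;\ y,z:=0}\ell_1$, and the single cycle
\[
\ell_1\xrightarrow[x:=0]{x=1}\ell_2\xrightarrow[z:=0]{y<1}\ell_3\xrightarrow{y=1}\ell_4
\xrightarrow[x:=0]{x=1}\ell_5\xrightarrow[y,z:=0]{z=1}\ell_6\xrightarrow{x<1}\ell_1 .
\]
Label $\ell_4$ by $p$ and $\ell_1$ by $r$. Apart from zero delays, which are negligible, all runs follow the same path of the region graph. So $\A_{\mathsf{ex}}$ is almost-surely fair.

A run selects numbers $1>b_0>b_1>\dots>0$. In round $k$, with $m=2k+1$, it enters $\ell_2,\dots,\ell_6$ at the dates
\[
m,\quad m+b_{k+1},\quad m+b_k,\quad m+1,\quad m+1+b_{k+1},
\]
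and it returns to $\ell_1$ at some date before $m+2$. The formula $\G\F(p\wedge\F_{(0,1)}r)$ says that this return infinitely often precedes $m+1+b_k$. Every round allows this, and the formula holds largely. With uniform delays, however, the conditional probability of success in round $k$ is at most $(b_k-b_{k+1})/(1-b_0)$. These numbers are summable, so the formula has probability $0$. The same is true whenever the densities are bounded by a constant multiple of the uniform ones.

A suitable distribution in $\ell_6$ must therefore hit a window whose length tends to $0$. Moreover, it may depend only on the current state, and this state no longer records $b_k$.

\subsection*{Generic runs: the main tool.}
Roughly, a run is \emph{generic} if two of its events are at integer distance only when the automaton forces it, and if every finite timing pattern that stays possible occurs infinitely often. We show that generic runs form a large set, and that on such runs the truth of a specification is settled by a finite prefix. The distributions $\mu^*$ put extra mass near each pair of clocks with close fractional parts, at the scale of their difference. An extremal argument shows that this makes almost every run generic.

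\subsection*{Related work.}
The closest work is~\cite{BBB14}, from which we take both semantics and the thick graph. Its positive results were later derived from finite attractors and complemented by approximation schemes, again for reactive and single-clock automata~\cite{BBBC18}. Convergence phenomena like the one in $\A_{\mathsf{ex}}$ appear in~\cite{CHR02,BKKR11,BBB14}. Continuous-time Markov chains have been checked against deterministic timed automata~\cite{CHKM11}, and against \MTL{} over bounded time~\cite{CDKM11}. The tube semantics of~\cite{GHJ97} is a different topological relaxation, under which universality remains undecidable~\cite{HR00}. Our decidability results parallel those on lossy channel systems, where randomisation makes liveness decidable~\cite{ABRS05}.

Several ingredients are borrowed. Generic runs are a timed version of the words that contain every finite factor, which Staiger~\cite{Sta98} used to compare measure and category. The time transformations of Section~\ref{sec:generic} are those of~\cite{BL12}. Temporal operators are treated from the inside out, in the spirit of~\cite{CY95}. The handling of non-punctual intervals in Appendix~\ref{app:monitor} follows the idea of~\cite{AFH96}. The one-clock result calls the finite-word algorithm of~\cite{OW07,LW08}.

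\subsection*{Organisation.}
Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:generic} introduces generic runs. Section~\ref{sec:settle} shows that they characterise large satisfaction. Section~\ref{sec:proba} deals with probabilities and Section~\ref{sec:algo} with algorithms. The more technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Timed automata and their thick graphs}
We fix a timed automaton $\A$ with set of clocks $X$, whose locations are labelled by sets of atomic propositions. Guards and invariants are conjunctions of comparisons between a clock and a natural number, and $M$ is the largest of these numbers ($0$ if there is none). All constants in this article are written in binary.

A \emph{state} $s=(\ell,v)$ consists of a location and a clock valuation. In the initial state $s_0$ all clocks are $0$. A \emph{region} consists of a location and a clock region~\cite{AD94} for the constant $M$. We only consider states whose region is reachable. The set of delays after which some edge can be fired from $s$ is written $I(s)$. We assume that $\A$ is \emph{non-blocking}, that is, $I(s)\neq\emptyset$.

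We identify runs of $\A$ with runs of its timed region automaton $\RA$~\cite[Section~2.2]{BBB14}. From now on an \emph{edge} is an edge of $\RA$. It specifies an edge of $\A$, a source region, and the region in which the firing takes place. An edge $e$ can be fired from every state $s$ of its source, after any delay in some interval $I(s,e)$.

We call $e$ \emph{forced} if its firing region gives some clock an integer value $c\le M$, and \emph{free} otherwise. In the first case $I(s,e)$ is a point, and in the second it has non-empty interior. An edge is \emph{thick} if it is free, or if all edges leaving its source are forced. The \emph{thick graph} consists of the regions reachable from $s_0$ by thick edges, together with the thick edges between them. We write BSCC for bottom strongly connected component.

A run $\varrho=s\xrightarrow{\tau_1,e_1}s_1\xrightarrow{\tau_2,e_2}\cdots$ has \emph{positions} $0,1,\dots$, and position $i$ has the \emph{date} $t_i=\tau_1+\dots+\tau_i$. An infinite run is \emph{divergent} if $t_i\to\infty$. The \emph{factor} $\varrho[a,b]$ is the finite run from position $a$ to position $b$. Infinite runs start in $s_0$ unless stated otherwise.

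\subsection{The topology and the probability measure}
A basic open set of infinite runs is given by a path $e_1\dots e_n$ of the thick graph and an open set $O\subseteq\IR^n$. It contains the runs that begin with these edges and satisfy $(\tau_1,\dots,\tau_n)\in O$. This is the topology of~\cite[Section~4]{BBB14} on the runs of $\RA$. A set is \emph{meagre} if it is a countable union of nowhere dense sets, and \emph{large} if its complement is meagre. No non-empty open set is meagre, and $\A$ and $\RA$ largely satisfy the same timed properties~\cite[Propositions~4.12 and~4.19]{BBB14}.

A \emph{stochastic timed automaton} on $\A$ has a positive weight for each edge of $\A$ and an \emph{admissible} family $\mu=(\mu_s)_s$ of delay distributions. Admissible means that $\mu_s$ is a probability measure on $I(s)$ that depends measurably on $s$, and that:
\begin{itemize}
\item if $I(s)$ has positive length, then $\mu_s$ is equivalent to the Lebesgue measure on $I(s)$;
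\item otherwise $I(s)$ is finite, and each of its points has positive mass.
\end{itemize}
From $s$, a delay is drawn according to $\mu_s$. An enabled edge is then drawn with probability proportional to its weight. We write $\Prob$ for the resulting measure on runs, completed with its null sets.

\subsection{Specification languages}
The \emph{letter} at position $i\ge1$ of a run is $e_i$, and position $0$ carries a special letter. A \emph{proposition} is a set of letters. Atomic propositions are a special case, because the letter determines the location. Inputs of decision problems use atomic propositions only.

\subsubsection*{Metric Temporal Logic.}
The formulas of \MTL{} are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\U_I\varphi\mid\varphi\Si_I\varphi ,
\]
where $I\subseteq\IR_+$ is a non-empty interval with endpoints in $\IN\cup\{\infty\}$, possibly a singleton. The formula $\alpha\U_I\beta$ holds at position $i$ if there is $j>i$ such that $t_j-t_i\in I$, $\beta$ holds at $j$, and $\alpha$ holds strictly between $i$ and $j$. The operator $\Si_I$ is its mirror image, with $j<i$ and $t_i-t_j\in I$. We put $\F_I\beta=\mathsf{true}\U_I\beta$, $\Pa_I\beta=\mathsf{true}\Si_I\beta$ and $\G_I\beta=\neg\F_I\neg\beta$, and we omit $I$ when it is $\IR_+$. A run satisfies $\varphi$ if $\varphi$ holds at position $0$.

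\subsubsection*{Alternating timed parity automata.}
Such an automaton $\B$ has a finite set $Q$ of control states, an initial control state, a finite set $Y$ of clocks, and priorities $\Omega:Q\to\IN$. Its transition function returns a positive Boolean formula over $Q\times2^Y$. This formula depends on the control state, on the letter, and on comparisons of the clocks with finitely many natural numbers.

Acceptance is a game that starts at position $0$ with all clocks at $0$. At each position, Eve resolves the disjunctions and Adam the conjunctions, until a pair $(q,Z)$ is reached. The clocks in $Z$ are reset, and the play moves to the next position in control state $q$. The run satisfies $\B$ if Eve can ensure that the largest priority seen infinitely often is even. Nondeterministic B\"uchi timed automata are a special case.

\medskip
A \emph{specification} is an \MTL{} formula or an alternating timed parity automaton. Given one, we write $K$ for the maximum of $1$, $M$ and its finite constants.

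\begin{defi}
Let $\Bad(\varphi)$ be the set of divergent runs that do not satisfy the specification $\varphi$. We say that $\varphi$ holds \emph{largely} if $\Bad(\varphi)$ is meagre, and \emph{almost surely} if $\Prob(\Bad(\varphi))=0$.
\end{defi}

When the non-divergent runs are negligible, these are the definitions of~\cite{BBB14}.

\section{Generic runs}\label{sec:generic}

\subsection{Patterns}
Consider a run from an arbitrary state $(\ell,v)$. Its \emph{dates} are the numbers $t_i$, together with the \emph{virtual dates} $-v(x)$ of the clocks with $v(x)\le M$. The \emph{phase} of a date is its class in $\IR/\IZ$.

A \emph{warp} is an increasing bijection $h$ of $\IR$ such that $h(t+1)=h(t)+1$. Two runs are \emph{equivalent} if they start in the same region, have the same edges, and some warp maps each date of the first to the corresponding date of the second. For finite runs, the last condition says that corresponding differences of dates compare in the same way with every integer. Warps preserve all clock constraints, which gives the following standard facts.
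\begin{itemize}
\item Two states of the same region are equivalent, as runs of length $0$.
\item If a warp maps a prefix of $\varrho$ to an equivalent run $u$, then applying it to the remaining dates extends $u$ to a run equivalent to $\varrho$.
\item Equivalent runs have equivalent factors, and agree on divergence and on all specifications.
\end{itemize}

\begin{defi}
A run is \emph{fresh} if all its edges are thick and, whenever $e_i$ is free, the phase of $t_i$ differs from the phases of $t_0,\dots,t_{i-1}$ and of the virtual dates. A \emph{pattern} is an equivalence class of finite fresh runs. An \emph{occurrence} of a pattern in a run is a factor that belongs to it. If the pattern $u$ starts in $s_0$, then $\Cyl(u)$ is the set of infinite runs that begin with an occurrence of $u$.
\end{defi}

There are countably many patterns, and factors of fresh runs are fresh. A finite fresh run has a fresh extension along every path of the thick graph, because a free edge offers an interval of dates.

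\begin{lem}\label{lem:step}
Let $w$ be a finite fresh run with edges $e_1\dots e_n$, and let $j<n$.
\begin{enumerate}
\item Let $u$ be equivalent to $w[0,j]$, with set of dates $T$. Let $J$ be the set of dates at which $e_{j+1}$ can be appended to $u$ so that the result is equivalent to $w[0,j+1]$. If $e_{j+1}$ is forced, then $J$ consists of its only firing date, which lies in $T+\IZ$. If $e_{j+1}$ is free, then $J$ is a connected component of $\IR\setminus(T+\IZ)$.
\item If a finite fresh run has a suffix equivalent to $w[0,j]$, then it has a fresh extension in which this suffix is continued into a factor equivalent to $w$.
\end{enumerate}
\end{lem}

\begin{proof}
Let the warp $h$ map $w[0,j]$ to $u$, and let $t$ be the next date of $w$. Then $h(t)\in J$. A forced edge is fired at an integer distance from the last reset of a clock whose value is at most $M$, and this reset is a date of $u$. If the edge is free, then $h(t)\notin T+\IZ$ by freshness. The images of $h(t)$ under the warps that fix $T$ pointwise are exactly the points of its component. This proves the first item. For the second, apply the first repeatedly, and choose in each component a date with a new phase.
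\end{proof}

\begin{lem}\label{lem:open}
For every pattern $u$ from $s_0$, the set $\Cyl(u)$ is open and non-empty. Every non-empty open set contains all infinite extensions of some finite fresh run.
\end{lem}

The proof is in Appendix~\ref{app:open}.

\subsection{Generic runs form a large set}

\begin{defi}
An infinite run is \emph{generic} if it is fresh and if every pattern that starts in a region visited infinitely often occurs infinitely often in it.
\end{defi}

A generic run ends in a BSCC $C$ of the thick graph, and contains every pattern of $C$ infinitely often. Call $C$ \emph{divergent} if one of its patterns lasts at least one time unit. In that case all generic runs that end in $C$ diverge. Otherwise no fresh run that ends in $C$ diverges.

\begin{prop}\label{prop:large}
The set of generic runs is large. Every finite fresh run from $s_0$ is a prefix of a generic run.
\end{prop}

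\begin{proof}
Let $w$ be a pattern starting in a region $q$, and let $N\in\IN$. Consider the patterns $u$ from $s_0$, of length at least $N$, such that either $w$ occurs in $u$ after position $N$, or $q$ cannot be reached in the thick graph from the end of $u$. The union $O_{w,N}$ of their cylinders is open and dense, by Lemmas~\ref{lem:step} and~\ref{lem:open}. A run that belongs to all the countably many sets $O_{w,N}$ is generic.

For the second claim, extend the run into a BSCC. Then use Lemma~\ref{lem:step} to append every pattern of this BSCC infinitely many times, with connecting paths in between.
\end{proof}

\section{Finite prefixes settle the specifications}\label{sec:settle}

A pattern $u$ from $s_0$ \emph{settles} $\varphi$ if the generic runs of $\Cyl(u)$ are all in $\Bad(\varphi)$ or all outside it. This section proves the following result.

\begin{thm}\label{thm:settle}
For every specification $\varphi$, every generic run begins with a pattern that settles $\varphi$.
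\end{thm}

A pattern that ends in a non-divergent BSCC settles every specification. We therefore fix a divergent BSCC $C$ and study the runs that end in $C$.

\subsection{Alternating timed automata}\label{sec:ata}
Let $\B$ be an alternating timed parity automaton, with any number of clocks. The idea is to cut runs at places where the configuration of $\B$ has a finite description.

Fix a pattern $\sigma$ of $C$ that lasts more than $K$ time units, and let $p$ be its number of edges. At the end of an occurrence $\varrho[a,a+p]$ of $\sigma$, we describe a configuration of $\B$ by an element of
\[
\Delta=Q\times\{0,\dots,p\}^Y .
\]
A clock has index $j>0$ if its last reset was at position $a+j$, and index $0$ otherwise. A clock of index $0$ exceeds $K$ until its next reset, so we may treat it as if it had been reset at position $a$.

A \emph{block} is a fresh run that begins with an occurrence of $\sigma$ and ends with another one, the two having no edge in common. From each $d\in\Delta$, the acceptance game can be played from the end of the first occurrence to the end of the block. Its \emph{outcome} is the final description together with the largest priority seen. The \emph{profile} of the block is the set of pairs $(d,O)$, with $O\subseteq\Delta\times\Omega(Q)$, such that Eve can force from $d$ an outcome in $O$. An \emph{initial block} is a fresh run from $s_0$ that ends with an occurrence of $\sigma$. Its profile is the family of sets $O$ that Eve can force from the initial configuration.

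Equivalent blocks have the same profile. Let $\Pi$ and $\Pi_0$ be the finite sets of profiles of blocks and of initial blocks. An infinite sequence of edge-disjoint occurrences of $\sigma$ cuts a fresh run into an initial block followed by blocks, and so yields a word in $\Pi_0\Pi^\omega$.

\begin{lem}\label{lem:dpa}
From $\B$ and $p$ one can compute a deterministic parity word automaton $\D$ such that, for every such cutting of a run, the run satisfies $\B$ if and only if $\D$ accepts its word of profiles.
\end{lem}

\begin{proof}
Consider the following game on a word $P_0P_1\dots$ of profiles. Eve picks $O\in P_0$ and Adam picks $(d,\omega)\in O$. Eve then picks $O'$ with $(d,O')\in P_1$, and so on. Eve wins if the largest $\omega$ picked infinitely often is even.

If Eve wins this game, she wins the acceptance game by forcing the announced set in each block. Conversely, suppose she has a winning strategy in the acceptance game. In each round she announces the set of outcomes that her strategy allows after the play built so far. She then extends this play according to the outcome that Adam picks. This strategy is winning.

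The new game is the acceptance game of an alternating parity word automaton, whose alphabet consists of all the finitely many conceivable profiles. Such an automaton has a computable deterministic equivalent~\cite{MS95}.
\end{proof}

Let $\D_\Pi$ be the graph of $\D$ restricted to the letters in $\Pi$. A BSCC of $\D_\Pi$ is \emph{rejecting} if its largest priority is odd.

\begin{prop}\label{prop:ata}
Every generic run that ends in $C$ begins with a pattern that settles $\B$. Some such run is in $\Bad(\B)$ if and only if some word of $\Pi_0\Pi^*$ leads $\D$ into a rejecting BSCC of $\D_\Pi$.
\end{prop}

\begin{proof}
There is a non-empty word $\xi\in\Pi^*$ that leads every state of $\D$ into a BSCC of $\D_\Pi$ and visits all states of that BSCC. To build it, treat the starting states one after another. By Lemma~\ref{lem:step}, some pattern of $C$ consists of consecutive blocks whose profiles spell $\xi$. This pattern occurs infinitely often in every generic run $\varrho$ that ends in $C$.

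Hence every finite cutting of $\varrho$ extends to an infinite cutting whose word contains $\xi$ infinitely often. On this word, $\D$ enters a BSCC $H$ of $\D_\Pi$ and visits all its states infinitely often. So $\varrho\in\Bad(\B)$ exactly when $H$ is rejecting.

Let $u$ be the pattern of $\varrho$ up to a cut at which $\D$ is in $H$. Every generic run of $\Cyl(u)$ has a finite cutting with the same profiles, and the argument above gives the same $H$ for it. Thus $u$ settles $\B$. Finally, every word of $\Pi_0\Pi^*$ comes from a finite fresh run by Lemma~\ref{lem:step}, and this run has a generic extension.
\end{proof}

\subsection{Metric Temporal Logic}\label{sec:mtl}
A formula is in \emph{normal form} if it uses only Boolean connectives, the untimed operators $\U$ and $\Si$, and operators $\F_I$ and $\Pa_I$ with $I\subseteq[0,K]$ of the form $\{c\}$ or $(c,c+1)$.

\begin{lem}\label{lem:nf}
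Over divergent runs, every formula $\varphi$ is effectively equivalent to a formula in normal form with $O(K|\varphi|)$ distinct subformulas.
\end{lem}

The proof is in Appendix~\ref{app:mtl}. Let $\varphi$ be in normal form. List its subformulas as $\psi_1,\dots,\psi_m=\varphi$, each after its own subformulas.

Suppose that $\psi_k$ is $\alpha\U\beta$ or $\alpha\Si\beta$. A \emph{trigger} of $\psi_k$ is a position where $\neg\alpha\vee\beta$ holds. The value of $\psi_k$ at position $i$ is the value of $\beta$ at the nearest trigger strictly after $i$ (for $\U$) or strictly before $i$ (for $\Si$). It is false if there is no such trigger. The \emph{status} of $\psi_k$ on a run is $\act$ if there are infinitely many triggers. Otherwise $\psi_k$ is eventually constant, and its status is this constant, $0$ or $1$. All other subformulas have status $\act$ by convention. Each run thus has a status vector $\theta\in\{\act,0,1\}^m$.

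Let $\Fr(C)$ be the set of fresh divergent runs that end in $C$.

\begin{defi}
A vector $\theta$ is \emph{saturated up to $k$} if there is no $j\le k$ such that $\theta_j\neq\act$ and some run of $\Fr(C)$ has a status vector beginning with $\theta_1,\dots,\theta_{j-1},\act$. It is \emph{saturated} (for $C$) if it is saturated up to $m$.
\end{defi}

Saturation is a finite substitute for genericity, tailored to $\varphi$.

\begin{prop}\label{prop:mtl}
\hfill
\begin{enumerate}
\item Every generic run that ends in $C$ has a saturated status vector.
\item If $\varrho\in\Fr(C)$ has a saturated status vector, then it begins with a pattern $u$ such that all generic runs of $\Cyl(u)$ end in $C$ and agree with $\varrho$ on $\varphi$.
\end{enumerate}
\end{prop}

The idea is as follows. Once the statuses of the earlier subformulas are fixed, a late trigger is caused by a finite factor of the run. A generic run repeats this factor infinitely often. So either the subformula is active, or saturation rules out all late triggers. The full proof is in Appendix~\ref{app:mtl}.

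\subsection{Consequence for large satisfaction}
Propositions~\ref{prop:ata} and~\ref{prop:mtl} prove Theorem~\ref{thm:settle}.

\begin{cor}\label{cor:large}
A specification $\varphi$ holds largely if and only if $\Bad(\varphi)$ contains no generic run.
\end{cor}

\begin{proof}
If $\Bad(\varphi)$ contains no generic run, it is meagre by Proposition~\ref{prop:large}. Otherwise it contains all generic runs of some $\Cyl(u)$. This cylinder is open and non-empty, so it is not meagre, and neither is $\Bad(\varphi)$.
\end{proof}

\section{For which distributions are almost all runs generic?}\label{sec:proba}

\subsection{From generic runs to almost-sure satisfaction}

\begin{lem}\label{lem:positive}
In every stochastic timed automaton, almost every run is fresh. From every state, each pattern that starts in its region has a positive probability of occurring at once.
\end{lem}

\begin{proof}
If a free edge leaves the region of $s$, then $\mu_s$ has no atom. So the forced edges, and the countably many delays that repeat an earlier phase, have probability $0$. Otherwise all edges from $s$ are forced and thick. This proves the first claim. For the second, Lemma~\ref{lem:step} shows that each step requires either a delay in a non-empty open subinterval of $I(s)$, or a given point of a finite set $I(s)$. Both have positive probability.
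\end{proof}

\begin{prop}\label{prop:transfer}
Suppose that almost every run is generic. Then $\Bad(\varphi)$ is measurable for every specification $\varphi$, and $\varphi$ holds almost surely if and only if it holds largely.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:settle}, $\Bad(\varphi)$ has the same generic runs as a countable union of sets $\Cyl(u)$. Each of these has positive probability. So $\Bad(\varphi)$ is measurable, and it is null exactly when it contains no generic run. Now apply Corollary~\ref{cor:large}.
\end{proof}

We will use the following criterion. For a pattern $w$, let $g_w(s)$ be the probability that $w$ occurs somewhere in a run from $s$.

\begin{lem}\label{lem:levy}
Almost every run whose states satisfy $\limsup_n g_w(s_n)>0$ contains infinitely many occurrences of $w$.
\end{lem}

\begin{proof}
Let $E_N$ be the event that an occurrence of $w$ starts at a position at least $N$. For $n\ge N$, the probability of $E_N$ given the first $n$ steps is at least $g_w(s_n)$. By L\'evy's zero--one law, it converges almost surely to the indicator of $E_N$.
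\end{proof}

\subsection{Scale-aware distributions}
Let $d$ be the distance on the circle $\IR/\IZ$. For a state $s=(\ell,v)$, let
\[
\Lambda(s)=\{0\}\cup\{-v(x)\bmod1\mid v(x)\le M\}
\]
be the set of phases of its dates, and put
\[
f_s(\tau)=1+\sum_{\substack{a,b\in\Lambda(s)\\ a\neq b}}\frac{d(a,b)}{\bigl(d(a,b)+d(\tau,a)\bigr)^2}\,.
\]
The term indexed by $(a,b)$ is a bump around $a$, of width about $d(a,b)$ and height $1/d(a,b)$.

\begin{defi}
A stochastic timed automaton is \emph{scale-aware} if:
\begin{itemize}
\item for every $D>0$ there is $c_D>0$ such that $\mu_s(B)\ge c_D\int_Bf_s(\tau)\,\mathrm{d}\tau$ for all states $s$ and all Borel sets $B\subseteq I(s)\cap[0,D]$;
\item there is $c>0$ such that $\mu_s(\{\tau\})\ge c$ whenever $I(s)$ is finite and $\tau\in I(s)$.
\end{itemize}
\end{defi}

Such distributions exist on every timed automaton. If $I(s)$ is finite, let $\mu^*_s$ be uniform on its at most $|X|(M+1)$ points. Otherwise let $\mu^*_s$ have density proportional to $e^{-\tau}f_s(\tau)$ on $I(s)$. Each bump has integral at most $2$ over one period, so the normalising constant is at most $2+4(|X|+1)^2$. Hence $\mu^*$ is admissible and scale-aware. So is $(1-\varepsilon)\mu+\varepsilon\mu^*$, for every admissible $\mu$ and every $0<\varepsilon\le1$.

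In location $\ell_6$ of $\A_{\mathsf{ex}}$, the two phases of the state differ by $b_{k+1}$. The corresponding bump gives constant mass to the required window whenever $b_k-b_{k+1}$ is comparable to $b_{k+1}$. In general, a pattern may have to hit a small window after all the clocks close to it have been reset, so that no bump is left there. The next proof avoids this by starting from states that have as few groups of close phases as possible.

\begin{thm}\label{thm:scale}
In a scale-aware stochastic timed automaton, almost every run is generic.
\end{thm}

\begin{proof}
An enabled edge is always selected with probability bounded from below. We absorb this bound in the constants.

\medskip\noindent\textit{Step 1: almost every run reaches a BSCC.}
Let $e$ be a free edge from $s$. The region changes only at delays whose phase is in $\Lambda(s)$, and never after a delay greater than $M$. So $I(s,e)$ contains an open interval $J\subseteq[0,M+1]$ between two consecutive such delays. Let $\lambda$ be its length. If $\lambda\ge1/2$, then $\int_Jf_s\ge1/2$. Otherwise the bump given by the endpoints of $J$ is at least $1/(4\lambda)$ on $J$, and $\int_Jf_s\ge1/4$. Forced thick edges are covered by the second condition of the definition. Thus every thick edge has probability bounded from below, and almost every run reaches a BSCC of the thick graph.

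By Lemmas~\ref{lem:positive} and~\ref{lem:levy}, it remains to prove that for every BSCC $C$ and every pattern $w$ of $C$,
\begin{equation}\label{eq:inf}
\inf\{g_w(s)\mid s\text{ is in a region of }C\}>0 .
\end{equation}

\medskip\noindent\textit{Step 2: clusters.}
Let $(T_n)_{n\in\IN}$ be a sequence of subsets of the circle, all of the same finite size and with their points numbered. A \emph{point} $a$ of $T$ is the sequence of points with a given number, and asymptotic notation refers to $n\to\infty$. Call $T$ \emph{regular} if all distances between its points, and all ratios of two non-zero distances, converge in $[0,\infty]$. Every sequence has a regular subsequence.

Let $T$ be regular. A pair of distinct points is \emph{small} if their distance tends to $0$. Two small pairs $\{a,b\}$ and $\{a',b'\}$ are \emph{alike} if
\[
\operatorname{diam}\{a,b,a',b'\}=O\bigl(\min(d(a,b),d(a',b'))\bigr).
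\]
This is an equivalence relation, by the triangle inequality. Its classes are the \emph{clusters} of $T$. They are not affected by rotating the sets $T_n$ or by passing to a subsequence. We need two facts.
\begin{itemize}
\item[(A)] A subfamily $T'$ of the points of $T$ has at most as many clusters as $T$. If it has equally many, then every cluster of $T$ contains a pair of $T'$.
\item[(B)] Add to each $T_n$ a point $r$ in the middle third of an arc between consecutive points, and suppose that the result is regular. Then the number of clusters is unchanged.
\end{itemize}
Fact (A) holds because the relation on $T'$ is a restriction of the relation on $T$.

For (B), let $\lambda$ be the length of the arc and let $\{r,z\}$ be a small pair. Then $d(r,z)\ge\lambda/3$, so $\lambda\to0$. Along a subsequence, one endpoint $a$ of the arc satisfies $d(a,z)\ge\lambda/2$. As $d(a,r)\le\lambda$, the diameter of $\{a,r,z\}$ is at most $4\,d(r,z)$ and at most $3\,d(a,z)$. So $\{r,z\}$ and the old small pair $\{a,z\}$ are alike, which proves (B).

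\medskip\noindent\textit{Step 3: a minimal counterexample.}
Suppose that~\eqref{eq:inf} fails. Call a sequence of states $(s^n)_n$ \emph{failing} if it lies in a single region of $C$, the sequence $(\Lambda(s^n))_n$ is regular, and $g_w(s^n)\to0$. Failing sequences exist. Choose one, over all regions of $C$, with the least number $\kappa$ of clusters. Since $C$ is strongly connected, there is a finite fresh run $w'$ that starts in the region of this sequence and ends with an occurrence of $w$.

For a finite run $u$, let $V(u)$ be the probability that $w$ occurs in the run obtained by continuing $u$ at random. Then $V(u)$ is the average of $V$ over the one-step extensions of $u$. Moreover $V(u)\ge g_w(s)$, where $s$ is the last state of $u$.

By induction on $j$, passing to subsequences as needed, we build runs $u_n$ from $s^n$ such that:
\begin{enumerate}
\item $u_n$ is equivalent to $w'[0,j]$;
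\item $V(u_n)\to0$;
\item the sets $T_n$ of phases of the dates of $u_n$ form a regular sequence with $\kappa$ clusters.
\end{enumerate}
For $j=0$ take $u_n=s^n$. Suppose that the runs are built for $j$, and let $\bar s^n$ be the last state of $u_n$. Up to rotation, $(\Lambda(\bar s^n))_n$ is a subfamily $T'$ of $T$. We also have $g_w(\bar s^n)\le V(u_n)\to0$. So $(\bar s^n)_n$ is failing, and by minimality it has at least $\kappa$ clusters. By (A), \emph{every cluster of $T$ contains a pair of $T'$}.

Let $e$ be the next edge of $w'$. If $e$ is forced, it is taken with probability bounded from below and it adds no phase. Appending it preserves the three conditions.

If $e$ is free, let $J_n$ be the interval of dates given by Lemma~\ref{lem:step}. Let $\lambda_n$ be its length and $J'_n$ its middle third. The corresponding delays are bounded independently of $n$, as they have the same integer part as the delay in $w'$. We claim that, along a subsequence, $e$ is fired at a date in $J'_n$ with probability at least some constant $c>0$.
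\begin{itemize}
\item If $\lambda_n$ does not tend to $0$, this follows from $f_s\ge1$.
\item Otherwise the endpoints of $J_n$ form a small pair of $T$. Its cluster contains a pair $\{a,b\}$ of $T'$. Then $d(a,b)=\Theta(\lambda_n)$, and $d(t,a)=O(\lambda_n)$ uniformly for $t\in J_n$. So the bump of $f_{\bar s^n}$ given by this pair is $\Omega(1/\lambda_n)$ on $J'_n$, which has length $\lambda_n/3$.
\end{itemize}
By averaging, one of these extensions has a value of $V$ at most $V(u_n)/c$. We take it as the new $u_n$, and pass to a regular subsequence. The third condition is preserved by (B).

At the end of the induction, $u_n$ is equivalent to $w'$, so $V(u_n)=1$. This contradicts $V(u_n)\to0$.
\end{proof}

Together with Proposition~\ref{prop:transfer}, this gives our first main result.

\begin{thm}\label{thm:coincide}
Let $\A$ be any non-blocking timed automaton. Equip it with positive weights and with scale-aware distributions, for instance $(1-\varepsilon)\mu+\varepsilon\mu^*$ with $\mu$ admissible and $0<\varepsilon\le1$. Let $\varphi$ be an \MTL{} formula or an alternating timed parity automaton. Then the following are equivalent:
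\begin{enumerate}
\item[(a)] $\varphi$ holds almost surely;
\item[(b)] $\varphi$ holds largely;
\item[(c)] every divergent generic run satisfies $\varphi$.
\end{enumerate}
\end{thm}

\subsection{Regenerative automata}
Some stochastic timed automata need no change of distributions. Call two states \emph{similar} if they have the same location and each clock either has the same value in both or exceeds $M$ in both. A stochastic timed automaton is \emph{regenerative} if:
\begin{itemize}
\item similar states have the same delay distribution;
\item some finite union of similarity classes is visited infinitely often almost surely.
\end{itemize}
Weak reactive automata are regenerative~\cite[Definition~7.15 and Lemma~7.16]{BBB14}. So is every single-clock automaton that meets the first condition and is almost surely divergent, because on a divergent run its clock is infinitely often $0$ or above $M$.

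\begin{prop}\label{prop:regen}
In a regenerative stochastic timed automaton almost every run is generic. Hence the equivalences of Theorem~\ref{thm:coincide} hold for it.
\end{prop}

\begin{proof}
Each function $g_w$ is constant on similarity classes. Almost every run is fresh and visits some class infinitely often. If such a run also visits the first region of $w$ infinitely often, then this region is reachable from that class in the thick graph. So $g_w$ is positive on the class, by Lemmas~\ref{lem:step} and~\ref{lem:positive}, and Lemma~\ref{lem:levy} applies.
\end{proof}

\section{Decidability and complexity results}\label{sec:algo}

Two lemmas make the characterisations of Section~\ref{sec:settle} effective.

\begin{lem}\label{lem:sat}
Let $\chi$ be a formula in normal form with $m$ distinct subformulas. Whether some fresh divergent run satisfies $\chi$ can be decided in space polynomial in $m$, $K$, $|X|$ and the size of $\RA$.
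\end{lem}

This is where punctuality becomes harmless. On a fresh run, two events are at integer distance only if the clocks of $\A$ have carried their common phase from one to the other. So a monitor for punctual constraints needs to store at most $(|X|+1)(K+1)$ dates, however dense the events are. The proof is in Appendix~\ref{app:monitor}.

\begin{lem}\label{lem:profiles}
If $\B$ has one clock, then the sets $\Pi$ and $\Pi_0$ of Section~\ref{sec:ata} can be computed from $\A$, $\B$ and $\sigma$.
\end{lem}

The reason is that having a given profile is itself a property recognised by a one-clock alternating automaton on finite words. The proof is in Appendix~\ref{app:profiles}. We can now state our second main result.

\begin{thm}\label{thm:main}
For non-blocking timed automata, in the pointwise semantics over divergent runs:
\begin{enumerate}
\item[(i)] Large model-checking against \MTL, with past operators and punctual constraints, is \EXPSPACE-complete.
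\item[(ii)] Large model-checking against one-clock alternating timed parity automata is decidable.
\item[(iii)] Large model-checking against nondeterministic B\"uchi timed automata with an unrestricted number of clocks is undecidable.
\item[(iv)] The same three statements hold for almost-sure model-checking of scale-aware stochastic timed automata, and of regenerative ones.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $\varphi$ in normal form. It then has exponentially many subformulas. By Corollary~\ref{cor:large} and Propositions~\ref{prop:large} and~\ref{prop:mtl}, $\varphi$ fails to hold largely if and only if there are a BSCC $C$, a vector $\theta$ saturated for $C$, and a run of $\Fr(C)$ that has status vector $\theta$ and violates $\varphi$. Here $\Fr(C)$ is empty when $C$ is not divergent.

A fresh run ends in $C$ if it satisfies $\F\,p_C$, where $p_C$ is the set of edges of $C$. If $\delta$ defines the triggers of $\psi_k$, the three statuses of $\psi_k$ are expressed by
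\[
\G\F\delta,\qquad\F\G(\neg\delta\wedge\neg\psi_k),\qquad\F\G(\neg\delta\wedge\psi_k).
\]
So the saturation of $\theta$ and the existence of the run are both decided by calls to Lemma~\ref{lem:sat} on exponential instances. We enumerate all $C$ and $\theta$ in exponential space.

(ii) A BSCC $C$ is divergent if and only if $\Fr(C)\neq\emptyset$, which Lemma~\ref{lem:sat} decides. For each divergent $C$, we find a pattern $\sigma$ by enumerating runs with rational dates. We then compute $\D$, $\Pi$ and $\Pi_0$, and test the condition of Proposition~\ref{prop:ata}. This is correct by Corollary~\ref{cor:large}.

The lower bound in (i) and statement (iii) are proved in Appendix~\ref{app:lower}, with automata that can be made both scale-aware and regenerative. Statement (iv) then follows from Theorem~\ref{thm:coincide} and Proposition~\ref{prop:regen}.
\end{proof}

The qualitative algorithms also yield probabilities.

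\begin{cor}
Consider a scale-aware or regenerative stochastic timed automaton in which $\Prob(\Cyl(u))$ can be effectively approximated from below for every pattern $u$. This covers every non-blocking timed automaton equipped with $\mu^*$ and rational weights. If $\varphi$ is an \MTL{} formula or a one-clock alternating timed parity automaton, then $\Prob(\Bad(\varphi))$ can be computed to any given precision.
\end{cor}

\begin{proof}
Membership in $\Cyl(u)$ fixes finitely many letters and compares finitely many differences $t_j-t_i$ with integers. A one-clock alternating automaton can check this. So can an \MTL{} formula, since each fixed position is defined by nesting the operator $\mathsf{false}\Si\cdot$. Call the resulting specification $\varphi_u$. Both formalisms are closed under Boolean operations.

Call $u$ \emph{safe} if $\varphi_u\Rightarrow\varphi$ holds largely. Call it \emph{doomed} if it ends in a divergent BSCC and $\varphi_u\Rightarrow\neg\varphi$ holds largely. Both properties are decidable. By Theorem~\ref{thm:settle} and Corollary~\ref{cor:large}, the total probability of the doomed patterns of length $n$ increases to $\Prob(\Bad(\varphi))$, and that of the safe ones increases to $1-\Prob(\Bad(\varphi))$. Lower approximations of the two give the result.

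For $\mu^*$, the number $\Prob(\Cyl(u))$ is the integral of a computable, continuous and non-negative function over an open rational polytope, whose coordinates are the dates of the free edges. It can therefore be approximated from below.
\end{proof}

\section{Conclusion}
On every non-blocking timed automaton, the large semantics is an almost-sure semantics for suitable delay distributions, and one choice of distributions serves all the specifications considered here. In this semantics, full \MTL{} with past has the complexity of its non-punctual fragment, and one-clock alternating automata can be used with arbitrary parity conditions.

We have not determined the exact complexity of the one-clock problem. We have also left aside the continuous semantics of \MTL. There a punctual operator can refer to a date at which no event occurs, so the argument behind Lemma~\ref{lem:sat} does not apply.

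\appendix

\section{Details for Section~\ref{sec:generic}}\label{app:open}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Fix a path $e_1\dots e_n$ of the thick graph from $s_0$. The date vectors $(t_1,\dots,t_n)$ of its runs form a convex set $P$, which contains a fresh point.

The date of a forced edge is an earlier date plus an integer, and the path determines both the earlier position and the integer. Hence each date is a fixed integer translate of a \emph{root}, which is either $t_0$ or the date of a free edge. At a fresh point, distinct roots have distinct phases. So each difference $t_j-t_i$ is either constant on $P$ or not an integer at that point. It follows that every pattern is open in $P$, and that its cylinder is a basic open set. The cylinder is non-empty because $\A$ is non-blocking.

The non-fresh points of $P$ lie on the hyperplanes $t_j-t_i=c$, where $e_j$ is free, $i<j$ and $c\in\IN$. The segment from any point of $P$ to a fresh point meets finitely many of these hyperplanes, each at most once. So the fresh points are dense in $P$, which gives the second claim.
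\end{proof}

\section{Details for Section~\ref{sec:settle}}\label{app:mtl}

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
Let $J$ be the set of non-negative reals smaller than every element of $I$. Then
\[
\alpha\U_I\beta\ \equiv\ \F_I\beta\ \wedge\ (\alpha\U\beta)\ \wedge\ \G_J\bigl(\alpha\wedge(\alpha\U\beta)\bigr),
\]
where the first conjunct is dropped if $I$ is unbounded, and the last if $J$ is empty. The implication from left to right is immediate.

Conversely, suppose that the right-hand side holds at $i$. Let $k$ be the last position with $t_k-t_i\in J$, or $k=i$ if $J$ is empty. Applying $\alpha\U\beta$ at $k$ gives a position $j>i$ such that $\beta$ holds at $j$, $\alpha$ holds strictly between $i$ and $j$, and $t_j-t_i\notin J$. If $I$ is unbounded, then $j$ is a witness for $\alpha\U_I\beta$. Otherwise $\min(j,j')$ is one, where $j'$ is a witness for $\F_I\beta$.

The same equivalence holds in the past. Finally, a bounded interval is a union of at most $2K+1$ integer points and open unit intervals.
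\end{proof}

To prove Proposition~\ref{prop:mtl}, fix a status vector $\theta$. Let $i$ be a position of a run, and consider a factor inside $C$ that contains $i$. This factor \emph{$k$-certifies} the value of a formula at $i$ if the following holds: in every run of $\Fr(C)$ whose status vector begins with $\theta_1,\dots,\theta_k$, all but finitely many occurrences of its pattern give the formula the same value at the corresponding position. A certificate remains one if we increase $k$ or enlarge the factor inside $C$. Finitely many certificates in one run can therefore be merged.

\begin{lem}\label{lem:local}
Let $\varrho\in\Fr(C)$ have a status vector $\theta$ that is saturated up to $k$. Let $H_n$ consist of $\varrho$ and of all generic runs with prefix $\varrho[0,n]$.
\begin{enumerate}
\item[(a)] For every $i$ there is $n$ such that all runs of $H_n$ agree on $\psi_1,\dots,\psi_k$ at the positions up to $i$.
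\item[(b)] There are $N$ and $n$ such that every $\varrho'\in H_n$ is in $\Fr(C)$, has a status vector beginning with $\theta_1,\dots,\theta_k$, and contains $k$-certificates for the values of $\psi_1,\dots,\psi_k$ at each position $i\ge N$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $k$. The numbers $N$ and $n$ may always be increased. For $k=0$, take them greater than the position at which $\varrho$ enters $C$. Now let $N$ and $n$ be given by (b) for $k-1$. We distinguish four cases for $\psi_k$.

\smallskip\noindent\textit{Propositions and Boolean connectives.}
A proposition at $i$ is certified by $\varrho'[i-1,i]$. For a connective, merge the certificates of its arguments. Item (a) is clear.

\smallskip\noindent\textit{The operators $\F_I$ and $\Pa_I$.}
For (a), fix the prefix and the values of the argument up to a position whose date exceeds $t_i+K$. For (b), choose $N'$ with $t_{N'}>t_N+K$ on $\varrho$, and take $n\ge N'$. Let $\varrho'\in H_n$ and $i\ge N'$. Choose $j$ with $t_j>t_i+K$ on $\varrho'$. Merge $\varrho'[N,j]$ with certificates for the argument at all its positions. In any occurrence of the resulting pattern, the positions within distance $K$ of the one corresponding to $i$ lie in the part corresponding to $\varrho'[N,j]$. So this factor certifies $\psi_k$ at $i$.

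\smallskip\noindent\textit{$\psi_k$ is $\alpha\U\beta$ or $\alpha\Si\beta$, and $\theta_k=\act$.}
We first make an observation that does not depend on $\theta_k$:
\begin{quote}
$(*)$ if some run of $H_n$ has a trigger at a position at least $N$, then $\psi_k$ is active on all generic runs of $H_n$.
\end{quote}
Indeed, this trigger is $(k-1)$-certified by a factor inside $C$. The generic runs of $H_n$ have statuses $\theta_1,\dots,\theta_{k-1}$, and they contain the pattern of this factor infinitely often.

Now $\varrho$ has a trigger $j_0\ge N$. By $(*)$, $\psi_k$ is active on all runs of $H_n$. Using (a) for $k-1$, increase $n$ so that $j_0$ is a trigger on all of them. For $\varrho'\in H_n$ and $i>j_0$, the nearest trigger $j$ in the relevant direction exists and satisfies $j\ge j_0$. Merging the certificates for $\alpha$ and $\beta$ at the positions from $i$ to $j$ certifies $\psi_k$ at $i$. This proves (b). For (a), fix the values of $\alpha$ and $\beta$ up to the first trigger of $\varrho$ after $i$.

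\smallskip\noindent\textit{$\psi_k$ is $\alpha\U\beta$ or $\alpha\Si\beta$, and $\theta_k\in\{0,1\}$.}
By Proposition~\ref{prop:large}, $H_n$ contains a generic run. By saturation, $\psi_k$ is not active on it. So by $(*)$, no run of $H_n$ has a trigger at a position at least $N$. Increase $n$ so that all runs of $H_n$ agree on $\alpha$ and $\beta$ up to position $N$. They then agree on $\psi_k$ at every position, which gives (a). They all have status $\theta_k$, and $\psi_k$ has value $\theta_k$ from position $N$ on. Any factor $k$-certifies this value, by the definition of the status.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mtl}]
For the first item, let $\varrho$ be a generic run that ends in $C$, with status vector $\theta$. Suppose that saturation first fails at $k$. Then $\theta_k\neq\act$, and some $\varrho_1\in\Fr(C)$ has a status vector beginning with $\theta_1,\dots,\theta_{k-1},\act$. That vector is saturated up to $k-1$. By Lemma~\ref{lem:local}(b), some trigger of $\psi_k$ on $\varrho_1$ is $(k-1)$-certified by a factor inside $C$. The pattern of this factor occurs infinitely often in $\varrho$. So $\psi_k$ is active on $\varrho$, a contradiction.

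For the second item, apply Lemma~\ref{lem:local} with $k=m$. It gives $n$ such that all generic runs with prefix $\varrho[0,n]$ end in $C$ and agree with $\varrho$ on $\varphi$. Let $u$ be the pattern of this prefix. Every generic run of $\Cyl(u)$ is equivalent to one of these runs.
\end{proof}

\section{Details for Section~\ref{sec:algo}}

\subsection{Proof of Lemma~\ref{lem:sat}}\label{app:monitor}

We build a nondeterministic monitor that reads a run. At each position it guesses a truth value for every subformula of $\chi$, with $\chi$ true at position $0$. It checks each guess against the guesses for the immediate subformulas. On a fresh run, all checks can succeed exactly when the run diverges and the guesses are correct.

The monitor has its own set $Z$ of clocks, and it \emph{stores} a date by resetting a spare clock. Its transitions may test the region of the joint valuation of $X\cup Z$, for the constant $K$. Below, $a_i$ is the guess for the subformula being checked. For a unary operator, $b_i$ is the guess for its argument, and a \emph{$b$-date} is the date of a position where $b_i$ is true.

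\paragraph{Cells.}
Position $0$ opens a \emph{cell}. A later position opens a new cell if its date is at least one unit after the opening of the current cell. Two dates of a cell differ by less than $1$, and at most $K+2$ cells meet an interval of length $K$. A B\"uchi condition requires infinitely many cells, which is equivalent to divergence.

\paragraph{Local checks.}
Propositions and Boolean connectives are checked directly. For $\alpha\U\beta$ the monitor checks $a_i=\beta_{i+1}\vee(\alpha_{i+1}\wedge a_{i+1})$, and a B\"uchi condition requires that $\neg a_i\vee\beta_i$ hold infinitely often. For $\F_{\{0\}}$ it checks $a_i=(t_{i+1}=t_i)\wedge(b_{i+1}\vee a_{i+1})$, which has a unique solution on a divergent run. For $\Si$ and $\Pa_{\{0\}}$ it checks the mirror recurrences, with $a_0$ false.

\paragraph{Intervals $I=(c,c+1)$.}
If $u\le t\le u'$ are dates of one cell, then
\begin{equation}\label{eq:cover}
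t+I\subseteq(u+I)\cup(u'+I).
\end{equation}
For $\Pa_I$, the monitor stores the first and the last $b$-date read so far in each cell. It drops them when both are more than $K$ units old. By~\eqref{eq:cover}, $a_i$ must be true exactly when a stored date is at a distance in $I$.

For $\F_I$, the monitor guesses a division of each cell into at most three segments of consecutive positions, on each of which $a_i$ is constant. It stores the first date $u$ and the last date $u'$ of each segment, until $u'$ is more than $K$ units old. It checks that:
\begin{itemize}
\item if $a_i$ is false on the segment, no $b$-date lies in $(u+I)\cup(u'+I)$;
\item if $a_i$ is true on the segment, some $b$-date lies in $(u+I)\cap(u'+I)$.
\end{itemize}
By~\eqref{eq:cover} and the convexity of $I$, these checks imply that the guesses are correct.

Conversely, suppose that the guesses are correct. We show that a suitable division exists. Let the cell open at date $o$. Let $\beta^-$ be the last $b$-date below $o+c+1$, and let $\beta^+$ be the first $b$-date that is at least $o+c+1$. We use the values $-\infty$ and $+\infty$ if they do not exist. For a date $t$ of the cell, the interval $t+I$ contains a $b$-date if and only if $t+c<\beta^-$ or $\beta^+<t+c+1$. The first condition defines an initial segment of the cell, with the common witness $\beta^-$. The second defines a final segment, with the common witness $\beta^+$. The guess is false on the positions between them, if there are any.

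\paragraph{Intervals $I=\{c\}$ with $c\ge1$.}
Call a phase \emph{live} at position $i$ if it is the phase of $t_i$, or of the last reset of a clock of $X$ whose value is at most $M$. There are at most $|X|+1$ live phases. A forced edge is fired at a live phase. On a fresh run, a free edge is fired at a phase never seen before. Moreover, the only phase that can become live at position $i$ is that of $t_i$. So on a fresh run, a phase that has ceased to be live never occurs again.

The monitor therefore keeps a date only while it is at most $K$ units old and its phase is live. Both conditions can be read from the joint region. Equal dates share one record, so at most $(|X|+1)(K+1)$ records are kept. A record says whether its date is a $b$-date, and which values $a_i$ takes at that date.

For $\Pa_{\{c\}}$, the guess $a_i$ must be true exactly when a stored $b$-date is at distance $c$. For $\F_{\{c\}}$, whenever $b_i$ is true the monitor looks for a record at distance $c$. It rejects if this record contains a false guess, and otherwise marks it as served. It also rejects if it has to drop an unserved record that contains a true guess.

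\paragraph{The search.}
The monitor has $O(mK(|X|+1))$ clocks, and its control states have polynomial size. Consider the region graph, for the constant $K$, of the product of the thick graph with the monitor. Keep a transition that fires a free edge only if, at the moment of firing, no clock of $X\cup Z$ has an integer value at most $K$.

A computation of the monitor on a fresh run gives a path in this graph, since every clock measures the time elapsed since an earlier position. Conversely, every infinite path of the graph comes from a fresh run. Indeed, each free edge is fired in a region that is crossed during a time interval of positive length, so we can choose a date with a new phase.

The problem is thus the non-emptiness of a generalised B\"uchi graph whose vertices have polynomial size and whose transitions can be tested in polynomial space. It is solved in nondeterministic polynomial space, and Savitch's theorem concludes the proof.\qed

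\subsection{Proof of Lemma~\ref{lem:profiles}}\label{app:profiles}

We use two results on finite timed words~\cite[Sections~3 and~4]{OW07}; see also~\cite{LW08}. One-clock alternating timed automata are effectively closed under Boolean operations. It is decidable whether the language of a nondeterministic timed automaton, with any number of clocks, is included in that of a one-clock alternating automaton. Hence it is decidable whether two such languages intersect.

A \emph{marked run} is a finite run from $s_0$ with thick edges, in which two edge-disjoint occurrences of $\sigma$ are designated, the second being a suffix. The positions of these occurrences are annotated with their indices. The profile of a marked run is that of the factor from the first occurrence to the second. It is defined by the same game whether or not the run is fresh. By Lemma~\ref{lem:step}, $\Pi$ is the set of profiles of fresh marked runs.

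Let $K'\ge K$ be an integer greater than all differences between dates of $\sigma$, virtual dates included. Call a marked run \emph{locally fresh} if no free edge is fired at a distance in $\{0,\dots,K'\}$ from an earlier position.

We claim that every locally fresh marked run has the same profile as a fresh one. Give each position its own clock, reset at that position, and consider the regions of these clocks for the constant $K'$. Each free edge is fired in a region that is crossed during a time interval of positive length. We can therefore follow the same sequence of regions while choosing a new phase for each free edge. The new run has the same edges, and its differences $t_j-t_i$ compare in the same way with $0,\dots,K'$. So the two occurrences of $\sigma$ and the profile are preserved, which proves the claim.

It remains to express three conditions.
\begin{itemize}
\item \emph{Being a marked run} is recognised by a nondeterministic timed automaton. It follows the thick graph and has one extra clock for each date of each designated occurrence. For a virtual date, this is a copy of a clock of $\A$ that is no longer reset once the occurrence has begun.
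\item \emph{Being locally fresh} is recognised by a one-clock alternating automaton. At each position it starts a copy that resets the clock and checks all later free edges.
\item \emph{Having $(d,O)$ in the profile} is recognised by a one-clock alternating automaton. It resets its clock at the position of the first occurrence that $d$ indicates. After this occurrence it simulates $\B$ from the control state given by $d$. It remembers the largest priority seen and the index of the last reset in the second occurrence. It accepts if the outcome is in $O$.
\end{itemize}
Having exactly a given profile is a Boolean combination of conditions of the last kind. So we can decide, for each of the finitely many conceivable profiles, whether it belongs to $\Pi$. For $\Pi_0$ we designate a single occurrence and simulate $\B$ from position $0$.\qed

\subsection{Lower bounds}\label{app:lower}

\paragraph{Hardness for \MTL.}
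We adapt the classical discrete-time encoding~\cite{AH93}. Fix a deterministic one-tape machine that decides an \EXPSPACE-complete language. On a given input, write its configurations as words of a common exponential length $N$ over a fixed alphabet $\Gamma$. Each word starts with a separator, and the control state is attached to the scanned letter. The concatenation $\gamma_0\gamma_1\dots$ of the successive configurations satisfies $\gamma_{i+N}=g(\gamma_{i-1},\gamma_i,\gamma_{i+1})$ for $i\ge1$, where $g$ is a fixed function.

Let $\A$ have one location for each letter of $\Gamma$, labelled by that letter, and let it start in the separator. It has one clock $x$, invariants $x\le1$, and an edge with guard $x=1$ that resets $x$ between any two locations. All its runs are fresh and divergent, with $t_i=i$. As all delays are forced, it is scale-aware and regenerative for any weights.

A formula $\mathit{Init}$ of polynomial size states that positions $0$ to $N$ carry $\gamma_0\dots\gamma_N$. It uses one operator $\G_I$ for the blank part of the tape. Let $\mathit{Acc}$ hold at the letters that contain the accepting state, and put
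\[
\mathit{Step}=\bigwedge_{a,b,c\in\Gamma}\bigl(\Pa_{\{1\}}a\wedge b\wedge\F_{\{1\}}c\Rightarrow\F_{\{N\}}g(a,b,c)\bigr),
\qquad
\psi=\mathit{Init}\wedge(\mathit{Step}\U\mathit{Acc}).
\]
If the machine rejects, no run satisfies $\psi$. If it accepts, all runs with a suitable finite prefix satisfy $\psi$. So $\neg\psi$ holds largely if and only if the machine rejects.

\paragraph{Undecidability without a bound on the clocks.}
Universality over finite timed words is undecidable for nondeterministic timed automata whose guards are all non-strict~\cite{OW03}. Let $\mathcal{N}$ be such an automaton over an alphabet $\Sigma$.

Let $\A$ have no clock. It has an initial location, one location for each letter of $\Sigma$, and an absorbing location $\#$. From every location except $\#$, it can move to any letter and to $\#$ after any delay. Its generic runs diverge, and with exponential delays it is scale-aware and regenerative. Let the nondeterministic B\"uchi timed automaton $\B$ accept a run if $\#$ never appears, or if $\mathcal{N}$ accepts the timed word read before the first $\#$.

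If $\mathcal{N}$ is universal, then $\Bad(\B)$ is empty. Otherwise $\mathcal{N}$ rejects some word. For the sequence of letters of this word, the accepted delay vectors form a finite union of closed polyhedra. So the rejected ones form a non-empty open subset of $\IR_+^n$, and one of them is fresh. The corresponding run, followed by $\#$ at a fresh date, has a generic extension, which lies in $\Bad(\B)$. By Corollary~\ref{cor:large}, $\B$ holds largely if and only if $\mathcal{N}$ is universal.\qed

\end{document}
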